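\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,natbib,algorithm,algpseudocode}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\dml}{\hat\psi_{\mathrm{DML}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{On the Convergence and Efficiency of Targeted Maximum Likelihood\\ for Infinite-Dimensional Parameters}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Targeted maximum likelihood estimation (TMLE) debiases a plug-in estimator by repeatedly refitting a nuisance function along directions that depend on the current fit. For curves and other infinite-dimensional parameters, its efficiency theory assumes that the output of this iteration is still accurate and still lies in a Donsker class. We determine when these assumptions follow from the accuracy of the initial estimator. For Hilbert-valued parameters with bounded, Lipschitz influence functions, under sample splitting and the customary stopping tolerance, we prove that TMLE terminates, preserves the initial rate, and is efficient if the initial error is $o(n^{-1/4}/\log n)$ and a weak eigenvalue condition holds. This threshold is sharp up to the logarithm. For one fixed parameter and an initial error of $O(n^{-1/4})$, debiased machine learning is efficient, whereas the error of TMLE is at least of order $1/\log^2 n$. A tuning-free choice of the stopping round removes both the logarithm and the failure. For survival curves, we also prove convergence and efficiency in the supremum norm for TMLE on a growing time grid.
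\end{abstract}

\section{Introduction}
Targeted maximum likelihood estimation \citep{vdl2006} is a standard way to obtain valid inference from machine-learned nuisance functions. It adjusts an initial estimate until the efficient score equation is nearly solved, and then plugs the result into the parameter of interest. The estimate therefore obeys the constraints of the problem. For instance, an estimated survival curve is decreasing and takes values in $[0,1]$.

Such constraints matter most when the parameter is a whole function. For this case, \citet{vdl2016} introduced TMLE along a \emph{universal least favorable submodel}, which is computed by many small likelihood-increasing steps. The method has since been developed for survival and absolute risk curves \citep{cai2020,rytgaard2021}.

\textbf{Debiasing versus Targeting.} Debiased machine learning (DML) adds a correction evaluated at the initial estimate \citep{chernozhukov2018}. With sample splitting, an initial error of $o(n^{-1/4})$ makes it efficient, also for Hilbert-valued parameters \citep{luedtke2024}. TMLE instead moves the estimate, using the very sample on which the plug-in is evaluated, and recomputes the available directions after every move. Sample splitting does not make its output independent of that sample. Moreover, neither the number of moves nor the dimension of each move is bounded.

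Efficiency theorems for infinite-dimensional TMLE accordingly place conditions on the \emph{output}: it must solve the score equation, belong to a Donsker class, and have a negligible second-order remainder \citep[Section 4.1]{rytgaard2021}. To our knowledge, these conditions have been derived from the iteration itself only for parameters of fixed dimension (Section 2). Three questions are thus open. Does targeting terminate without spoiling the initial rate? Is TMLE efficient whenever DML is? If not, how accurate must the initial estimator be?

We answer them by observing that TMLE is an instance of the dynamical system that \citet{haimovich2026} use to study multicalibration gradient boosting. The so-called clever covariate plays the role of weak learners that take the current prediction as an input. Our main result is a finite-sample bound that depends on neither the dimension of the parameter nor the number of rounds (Theorem~\ref{thm:main}). At the customary tolerance $1/(\sqrt n\log n)$, it gives efficiency for initial errors $o(n^{-1/4}/\log n)$, and a data-driven stopping round extends this to $o(n^{-1/4})$ (Corollary~\ref{cor:eff}). We then show that at an initial error of order $n^{-1/4}$, targeting can memorize the sample and converge no faster than logarithmically, although DML is efficient (Theorem~\ref{thm:fail}). Finally, we establish the three output conditions, in the supremum norm, for the grid-based survival TMLE (Theorem~\ref{thm:surv}).

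\section{Related Work}
\textbf{Targets of Fixed Dimension.} \citet{zheng2011} use cross-validation to remove the Donsker condition on the initial estimator, and keep an entropy condition on its fluctuations. \citet{vdl2017} shows that a single update suffices for a Euclidean parameter when the initial rate is faster than $n^{-1/4}$. \citet{li2025} prove convergence of TMLE as an optimization method. Closest to our aim is \citet{liu2026}, who point out that the usual efficiency arguments are post hoc, and derive termination and efficiency from the targeting dynamics for a scalar weighted average treatment effect. We treat a general class of infinite-dimensional targets, for which the information operator has no bounded inverse.

\textbf{Infinite-Dimensional Targets.} \citet{rytgaard2021} show that the score equations can be solved if the likelihood is bounded along the path. They support the other two output conditions by properties of the model and of the initial estimator, but do not track these properties through the updates. Kernel debiased plug-in estimation \citep{cho2024} assumes convergence, together with Donsker and remainder conditions on the limit. \citet{rodriguez2026} warn that targeting too many coordinates may spoil the rate and the empirical process conditions, and propose an $\ell_1$-constrained update. We locate the threshold at which unconstrained targeting starts to fail.

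\textbf{Iterations with Prediction-Dependent Features.} \citet{haimovich2026} control a moving feature space by summing per-round decreases of the loss, and obtain generalization by propagating a complexity bound across rounds. We adopt this plan. Their entropy bound is of order $pT^2$ for $p$ features and $T$ rounds, which is too large here. We replace both quantities by the total length of the steps. For a fixed dictionary, the use of this length goes back to \citet{zhang2005}. Our recursion resembles complexity bounds for residual networks and flows \citep{e2020,vialard2020}, and its single step is the chaining argument behind the chain rule of \citet{maurer2016}.

\section{Preliminaries and Problem Setup}
\textbf{Model and Notation.} Let $O_1,\dots,O_n$ be i.i.d.\ with law $P$ and empirical measure $P_n$. Each observation $o$ determines a measure $\mu_o$ and a signed measure $\nu_o$ on a space $\cX$, both of total variation at most one. We write $\mu_n,\nu_n$ for their sample averages, $\bar\mu:=\E\mu_O$, and $\|\cdot\|_2$ for the norm of $L^2(\bar\mu)$. Let $\phi=\Phi'$ be a link with a continuous, positive derivative. The true nuisance $f^*:\cX\to\R$ satisfies $\E\nu_O=\phi(f^*)\bar\mu$. The training loss is the convex function
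\[
V(f):=\int\Phi(f)\,d\mu_n-\int f\,d\nu_n ,
\]
and $\bar V(f):=\E V(f)$. Least squares and logistic regression correspond to $\mu_o=\delta_x$ and $\nu_o=y\delta_x$. Hazard regression corresponds to $\phi=\exp$, with $\mu_o$ the time at risk and $\nu_o$ the event (Section 5).

\textbf{Target and Score.} The target $\psi=Pm(f^*)$ lies in a separable Hilbert space $(\cH,\|\cdot\|)$, where $m(f)$ is an $\cH$-valued function of the observation. Its plug-in estimator is $\hat\psi(f):=P_nm(f)$. Given the \emph{clever covariate} $b(f):\cX\to\cH$, define
\[
S_{f,g}(o):=\int b(f)\,\big(d\nu_o-\phi(g)\,d\mu_o\big),\qquad D_f:=m(f)+S_{f,f}.
\]
Thus $D_f$ is the estimated, uncentered influence function. The \emph{score} is $u(f):=P_nS_{f,f}$, the \emph{remainder} is $R(f):=PD_f-\psi$, and $\dml:=P_nD_{f_0}$.

The initial estimate $f_0$, and any other nuisance estimate inside $b$, is obtained from independent data and treated as fixed. It may depend on $n$ and have arbitrary complexity. Our efficiency results extend to cross-fitting by targeting each of a fixed number of folds separately and averaging.

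\textbf{The Targeting Iteration.} Algorithm~\ref{alg} describes TMLE. We call $\ell_t:=\sum_{s<t}\|\theta_s\|$ the \emph{length} of the path after $t$ rounds.

\begin{algorithm}[h]
\caption{Targeted Maximum Likelihood Estimation}\label{alg}
\begin{algorithmic}[1]
\Require Initial estimate $f_0$, tolerance $\lambda$.
\For{$t=0,1,\dots$}
\State Compute $u_t=u(f_t)$. If $\|u_t\|\le\lambda$, set $T=t$ and return $\hat\psi(f_T)$.
\State Choose $\theta_t\in\cH$ and set $f_{t+1}=f_t+\ip{\theta_t}{b(f_t)}$.
\EndFor
\end{algorithmic}
\end{algorithm}

We consider two rules for $\theta_t$. The \emph{universal rule} takes $\theta_t=\eta_tu_t$, with $\inf_t\eta_t>0$ and $\eta_t\le\eta_0$ for the constant $\eta_0$ in Appendix A.1. It includes the usual implementation of the universal least favorable submodel, which takes steps of a small fixed size in the direction $u_t/\|u_t\|$. The \emph{line-search rule} minimizes the loss along this direction, over step sizes in $[0,1]$.

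\section{Main Results}
Proofs for this section are in Appendix A.

\textbf{Proof Techniques and What Is New.} The argument rests on two bounds involving the length. First, while the score exceeds $\lambda$, each unit of length lowers the loss by an amount of order $\lambda$. An initial error $r$ leaves an excess loss of order $r^2$, so the length should be at most of order $r^2/\lambda$. Second, the set of all functions reachable within length $\ell\le1$ has Gaussian width $O(\ell)$, so a short path cannot lower the loss much further by overfitting. Each bound is needed to apply the other, and we close the loop by stopping the path at a prescribed length. Since $\lambda$ is close to $n^{-1/2}$, the length is small when $r$ is below $n^{-1/4}$.

Let $r>0$ be an upper bound on $\|f_0-f^*\|_2$. We assume that there are constants $B,L\ge1$ such that the following hold whenever $\|f\|_\infty,\|g\|_\infty\le3B$.
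\begin{itemize}
\item[(A1)] \textbf{Boundedness.} The quantities $\|f_0\|_\infty$, $\|f^*\|_\infty$ and $\|b(f)(x)\|$ are at most $B$. Also $\|m(f_0)(o)\|\le L$ and $\E|\nu_O|\le L\bar\mu$.
\item[(A2)] \textbf{Lipschitz dependence on the fit.} There are Markov kernels $K_x$ and $K'_o$ into $\cX$, with $\bar\mu K\le L\bar\mu$, such that
\begin{align*}
\|b(f)(x)-b(g)(x)\|&\le L\|f-g\|_{L^2(K_x)},\\
\|m(f)(o)-m(g)(o)\|&\le L\|f-g\|_{L^2(K'_o)} .
\end{align*}
\item[(A3)] \textbf{Second-order remainder.} $\|R(f)\|\le L(\|f-f^*\|_2^2+r^2)$.
\item[(A4)] \textbf{Sufficient descent.} For some $\alpha,\eta>0$, every round with $\ell_t\le1$ satisfies $\eta\|u_t\|\le\|\theta_t\|\le1$ and
\begin{equation}\label{eq:descent}
V(f_{t+1})\le V(f_t)-\alpha\|\theta_t\|\,\|u_t\| .
\end{equation}
\end{itemize}
Both rules satisfy (A4), with $\alpha$ depending only on $B$ and $\phi$ (Appendix A.1). The term $r^2$ in (A3) accounts for the errors of the other nuisance estimates. The kernel in (A2) allows $b(f)(x)$ to depend on values of $f$ away from $x$. For the mean of a smooth $\cH$-valued function of $(X,f(X))$, one takes $K_x=\delta_x$. For a survival curve in $L^2[0,1]$, the kernel averages over time at fixed covariates.

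Let $s_1\ge s_2\ge\cdots$ be the eigenvalues of $\int b(f_0)\otimes b(f_0)\,d\bar\mu$, which sum to at most $B^2$. As in \citet{mendelson2002}, put
\[
\chi(\delta)^2:=\sum_j\min\{s_j,\delta^2\}.
\]

\subsection{Computational and Statistical Guarantees}
\begin{theorem}[Targeting below the Threshold]\label{thm:main}
Assume (A1)--(A4). For every $\varepsilon\in(0,1)$ there are $c,C>0$, depending only on $\varepsilon,\alpha,B,L,\phi$, with the following property. Let $\lambda=\kappa/\sqrt n$ with $\kappa\in(0,1]$, let $\delta\ge n^{-1/4}$, and suppose that
\[
r\le c\kappa n^{-1/4}\qquad\text{and}\qquad\chi(\delta)\le c\kappa .
\]
Put $\rho:=r+\chi(\delta)/(\delta\sqrt n)$. Then, with probability at least $1-\varepsilon$:
\begin{enumerate}
\item \textbf{Termination:} $T\le C\rho^2/(\eta\lambda^2)$ and $\ell_T\le C\rho^2/\lambda\le\kappa/2$.
\item \textbf{Preservation of the Rate:} $\max_{t\le T}\|f_t-f^*\|_2\le C\rho$.
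\item \textbf{Agreement with DML:} $\|\hat\psi(f_T)-\dml\|\le2\lambda$.
\end{enumerate}
\end{theorem}

Only the number of rounds depends on $\eta$, so the steps may be arbitrarily small. Since $\ell_T<1$, the cap in the line search is never active. If $s_j=O(j^{-a})$ with $a>1$ and $\kappa=1/\log n$, then $\delta$ can be a negative power of $\log n$, and $\rho=r+\tilde O(n^{-1/2})$.

We call an estimator \emph{efficient} if it equals $P_nD^*+o_P(n^{-1/2})$, where $D^*-\psi$ is the efficient influence function. We also define a \emph{selected round} $t^*$, which needs no knowledge of $r$ or $\chi$. Run Algorithm~\ref{alg} with tolerance $1/n$, halt early if the length exceeds one, and let $t^*$ minimize
\[
\sqrt n\,\|u_t\|+\ell_t\qquad\text{over the rounds with }\ell_t\le1 .
\]

\begin{corollary}[Efficiency]\label{cor:eff}
Let $n\to\infty$, and assume (A1)--(A4) with $\alpha,B,L$ fixed. Then $\|\hat\psi(f_{t^*})-\psi\|=O_P(n^{-1/2}+r^2)$. Suppose in addition that $b(f_0)\to b^*$ in $L^2(\bar\mu;\cH)$ and $D_{f_0}\to D^*$ in $L^2(P;\cH)$.
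\begin{enumerate}
\item If $r=o(n^{-1/4})$, then $\hat\psi(f_{t^*})$ is efficient.
\item Let $\lambda=1/(\sqrt n\log n)$. Suppose that $r=o(n^{-1/4}/\log n)$, that $\|b(f_0)-b^*\|_{L^2(\bar\mu;\cH)}=o(1/\log n)$, and that the eigenvalues of $\int b^*\otimes b^*\,d\bar\mu$ satisfy $\sum_{j>J}s_j^*=o(1/\log^2J)$. Then $\hat\psi(f_T)$ is efficient.
\end{enumerate}
\end{corollary}

\subsection{When Does Targeting Fail?}
The rate $n^{-1/4}$ usually appears because of the remainder. For TMLE it is needed for a second reason, as the next result shows: the method can fail even if the initial remainder is exactly zero.

\begin{theorem}[Failure at the Threshold]\label{thm:fail}
There are a fixed least squares model, a fixed target in $\ell^2$, and initial estimates with $r\le41n^{-1/4}$ for which the following hold.
\begin{enumerate}
\item For large $n$, all hypotheses of Corollary~\ref{cor:eff}(2) hold, except for the rate of $r$. Moreover, $\dml=P_nD^*$ exactly.
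\item Under the universal rule with $\lambda=1/(\sqrt n\log n)$, TMLE terminates. With probability tending to one, whatever the step sizes,
\[
\|\hat\psi(f_T)-\psi\|\ge c/\log^2n
\]
for an absolute constant $c>0$.
\end{enumerate}
If the model and target may depend on $n$, with $B$ and $L$ fixed, the lower bound can be replaced by $1/80$.
\end{theorem}

\emph{Proof idea.} Coordinates of the target with very small weight leave a faint copy of the sample noise in $f_t$. Another coordinate responds weakly to updates, so correcting it takes a path of length of order $\log n$. Its clever covariate depends on the current fit, and amplifies the copy exponentially along that path. The copy reaches constant size before the stopping rule is met.

\section{Survival Curves in the Supremum Norm}
Simultaneous confidence bands require the supremum norm. \citet{rytgaard2021} therefore take steps defined by a Hilbert norm on a time grid, and continue until every coordinate of the score is small. This can run beyond the time covered by Theorem~\ref{thm:main}, so we bound the length in a different norm.

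\textbf{Setting.} We observe $O=(W,A,Y,\Delta)$: covariates, a binary treatment, a follow-up time, and an event indicator. Censoring is independent of the event time given $(A,W)$. Let $f^*(s,w)$, for $s\in[0,1]$, be the log-hazard under treatment. Let $1/k^*(s,w)$ be the propensity score times the probability that the censoring time under treatment is at least $s$, and let $k$ estimate $k^*$. We take $\phi=\exp$ and
\[
\mu_O=A\mathbf 1\{s\le Y\}\,ds\otimes\delta_W,\qquad\nu_O=A\Delta\mathbf 1\{Y\le1\}\,\delta_{(Y,W)} .
\]
With $E_f(s,\tau,w):=\exp(-\int_s^\tau e^{f(v,w)}dv)$, the survival probability $\psi_\tau$ at time $\tau$ corresponds to
\[
m_\tau(f)=E_f(0,\tau,W),\qquad b_\tau(f)(s,w)=-k(s,w)\mathbf 1\{s\le\tau\}E_f(s,\tau,w).
\]
The function $D^*_\tau$ is $D_{f,\tau}$ evaluated at $(f^*,k^*)$. We assume $|f_0|,|f^*|\le B$ and $1\le k,k^*\le B$, and put $r:=\|f_0-f^*\|_2$ and $r':=\|k-k^*\|_2$.

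We target the times $\tau_j=j/p$, so that $b=(b_{\tau_j})_{j\le p}$, and let the iteration run indefinitely under either of two rules.
\begin{itemize}
\item[(S1)] \textbf{Universal submodel.} $\theta_t=\eta_tGu_t$, where $G$ is a symmetric positive definite matrix, fixed during the run, with condition number at most $n^B$. The step sizes satisfy $\sum_t\eta_t=\infty$ and $0<\eta_t\le c/(p\|G\|)$, for a small $c=c(B)$.
\item[(S2)] \textbf{Iterated maximum likelihood.} $\theta_t$ minimizes $V(f_t+\theta^\top b(f_t))$ over $\R^p$.
\end{itemize}

\begin{theorem}[Survival Curves]\label{thm:surv}
Put $\rho:=r+\sqrt{p/n}$, and suppose that $\sqrt p\,\rho\log^2n\to0$. Under (S1) or (S2):
\begin{enumerate}
\item With probability tending to one, $f_t$ converges uniformly and $u_t\to0$ as $t\to\infty$. Moreover, $\sup_t\|f_t-f^*\|_2=O_P(\rho\log n)$.
\item Suppose also that $r'\rho\log n=o(n^{-1/2})$. For any data-dependent round $T$ with $\|u_T\|_\infty=o_P(n^{-1/2})$,
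\[
\max_{j\le p}|\hat\psi_{\tau_j}(f_T)-P_nD^*_{\tau_j}|=o_P(n^{-1/2}).
\]
\item If furthermore $(nr^2+\log^2n)/p\to0$, the same bound holds uniformly over $\tau\in[0,1]$. Hence $\sqrt n(\hat\psi(f_T)-\psi)$ converges weakly in $\ell^\infty[0,1]$ to the efficient Gaussian limit.
\end{enumerate}
\end{theorem}

All conditions hold when $r,r'=\tilde O(n^{-1/3})$ and $p\asymp n^{1/3+\gamma}$ with $0<\gamma<1/6$. These are the rates, and grids of the form, proposed by \citet{rytgaard2021}. The conditions also hold for the slower rates $r,r'=O(n^{-1/4}/\log^2n)$, with $p\asymp\sqrt n/\log^3n$.

\emph{Proof outline.} After whitening by the information matrix, the clever covariate is Lipschitz with a constant free of $p$, and the score follows a slightly perturbed linear recursion. The length then exceeds the initial score by at most the logarithm of a condition number, as is known for unperturbed quadratics \citep{gupta2021}. The complexity bound used for Theorem~\ref{thm:main} controls the empirical process term (Appendix B).

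\section{Conclusion}
For infinite-dimensional targets, the conditions usually imposed on the output of TMLE follow from an initial error slightly below $n^{-1/4}$, and can fail at $n^{-1/4}$. The quantity that separates the two regimes is the length of the targeting path. It is observable, and selecting the round by it gives efficiency for all initial errors $o(n^{-1/4})$.

\textbf{Limitations and Future Work.} Our results use sample splitting and bounded clever covariates. At the customary tolerance, a factor of $\log n$ separates the positive and negative results. The target in Theorem~\ref{thm:fail} is built for the purpose, and we do not claim that survival curves exhibit the same failure. We do not treat competing risks, or weight matrices that change during the run.

\appendix
\section{Proofs for Section 4}
Let $\underline c$ and $\overline c$ be the minimum and maximum of $\phi'$ on $[-3B,3B]$. By (A1), every path of length at most two stays in $\{\|f\|_\infty\le3B\}$. On this set, $\|u(f)\|\le C_u:=B(1+\max_{[-3B,3B]}|\phi|)$.

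\subsection{The Two Rules Satisfy (A4)}
Put $\eta_0:=\min\{1/C_u,\,1/(\overline cB^2)\}$. For $\ell_t\le1$ and $\gamma\in[0,1]$, let
\[
h:=\ip{u_t/\|u_t\|}{b(f_t)},\qquad\varphi(\gamma):=V(f_t+\gamma h),\qquad q:=\int h^2d\mu_n\le B^2 .
\]
Then $\varphi'(0)=-\|u_t\|$ and $\underline cq\le\varphi''\le\overline cq$.

Under the universal rule, $\gamma=\eta_t\|u_t\|\le1$, and Taylor's theorem gives $\varphi(\gamma)\le\varphi(0)-\gamma\|u_t\|/2$.

Under the line-search rule, the minimizer $\gamma$ has $y:=-\varphi'(\gamma)\ge0$ and $\|u_t\|\le y+\overline cq\gamma$. Hence
\[
\varphi(0)-\varphi(\gamma)\ge\gamma y+\tfrac12\underline cq\gamma^2\ge\frac{\underline c}{2\overline c}\,\gamma\|u_t\| .
\]
Either $\gamma=1$ or $y=0$, and in both cases $\gamma\ge\eta_0\|u_t\|$. \qed

\subsection{Complexity of the Reachable Set}
\emph{Overview.} We bound the Gaussian width of everything that a path of given length can reach. Taking the supremum over all base measures lets the recursion close despite the kernel $K$.

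Let $\cF_\ell$ be the set of endpoints of all finite sequences $g_0=f_0$, $g_{s+1}=g_s+\ip{\theta_s}{b(g_s)}$, with $\sum_s\|\theta_s\|\le\ell$. This set does not depend on the sample. Endpoints depend continuously on $(\theta_s)$ in the supremum norm, so the suprema below can be taken over countable sets of steps. For a probability measure $Q$ on $\cX$, let $\mathbb W_Q$ be the isonormal Gaussian process on $L^2(Q)$, and put
\[
\mathfrak g_Q(\cF):=\E\sup_{f\in\cF}\mathbb W_Q(f-f_0).
\]

We use Talagrand's comparison theorem \citep[Section 2.4]{talagrand2014}. Let $\mathcal T$ be a subset of a Hilbert space with isonormal process $\mathbb W$, and let $a_0\in\mathcal T$. If a real process satisfies $\|X_a-X_{a'}\|_{\psi_2}\le\|a-a'\|$ on $\mathcal T$, then $\E\sup_a|X_a-X_{a_0}|\le C\,\E\sup_a\mathbb W(a-a_0)$, with $C$ absolute.

The norm of a centered Gaussian vector has $\psi_2$-norm at most a constant times its $L^2$-norm. So if $(Y_a)$ is a centered Hilbert-valued Gaussian process with $\E\|Y_a-Y_{a'}\|^2\le\|a-a'\|^2$, the choice $X_a=\|Y_a-Y_{a_0}\|$ gives
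\begin{equation}\label{eq:tal}
\E\sup_a\|Y_a-Y_{a_0}\|\le C_0\,\E\sup_a\mathbb W(a-a_0),
\end{equation}
with $C_0$ absolute.

\begin{lemma}\label{lem:width}
Suppose that $\|b(f)(x)\|\le\beta$ and the Lipschitz bound for $b$ in (A2) hold on $\cF_\ell$. Then $\mathfrak g_Q(\cF_\ell)\le\beta\ell e^{C_0L\ell}$ for every $Q$.
\end{lemma}
\begin{proof}
For $z\le\ell$, let $\cF_z^i$ be the part of $\cF_z$ reached in at most $i$ steps, and put $\Gamma_i(z):=\sup_Q\mathfrak g_Q(\cF_z^i)$. Extend $\mathbb W_Q$ to $\cH$-valued functions coordinatewise. Then $\E\|\mathbb W_Q(b(f_0))\|\le\beta$ and
\[
\E\|\mathbb W_Q(b(g))-\mathbb W_Q(b(g'))\|^2=\int\|b(g)-b(g')\|^2dQ\le L^2\|g-g'\|_{L^2(QK)}^2 .
\]
Since $QK$ is a probability measure, \eqref{eq:tal} shows that $M_i(z):=\sup_{g\in\cF_z^i}\|\mathbb W_Q(b(g))\|$ satisfies $\E M_i(z)\le\beta+C_0L\Gamma_i(z)$.

Take a path with at most $i+1$ steps, partial lengths $\ell_s$, total length at most $z$, and endpoint $f$. The starting point $g_s$ of each step lies in $\cF^i_y$ for all $y\ge\ell_s$. Hence
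\[
\mathbb W_Q(f-f_0)=\sum_s\ip{\theta_s}{\mathbb W_Q(b(g_s))}\le\sum_s\int_{\ell_s}^{\ell_{s+1}}M_i(y)\,dy\le\int_0^zM_i(y)\,dy .
\]
Therefore $\Gamma_{i+1}(z)\le\int_0^z(\beta+C_0L\Gamma_i(y))\,dy$. As $\Gamma_0=0$, induction gives $\Gamma_i(z)\le\beta(e^{C_0Lz}-1)/(C_0L)\le\beta ze^{C_0Lz}$. Let $i\to\infty$ and use monotone convergence.
\end{proof}

\begin{lemma}\label{lem:emp}
Under the conditions of Lemma~\ref{lem:width}, let $F_{f,g}$ be Hilbert-valued functions such that, for some probability measures $Q_o$ on $\cX$,
\[
\|F_{f,g}(o)-F_{f',g'}(o)\|\le L'\big(\|f-f'\|_{L^2(Q_o)}+\|g-g'\|_{L^2(Q_o)}\big).
\]
Then, with $C$ absolute,
\[
\E\sup_{f,g\in\cF_\ell}\|(P_n-P)(F_{f,g}-F_{f_0,f_0})\|\le CL'\beta\ell e^{C_0L\ell}/\sqrt n .
\]
\end{lemma}
\begin{proof}
Let $Y_{f,g}:=n^{-1/2}\sum_i\gamma_iF_{f,g}(O_i)$, with independent standard Gaussian $\gamma_i$. By symmetrization, the left side is at most $\sqrt{2\pi/n}\,\E\sup\|Y_{f,g}-Y_{f_0,f_0}\|$. Condition on the sample and put $Q:=n^{-1}\sum_iQ_{O_i}$. Then
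\[
\E\|Y_{f,g}-Y_{f',g'}\|^2\le2L'^2\big(\|f-f'\|_{L^2(Q)}^2+\|g-g'\|_{L^2(Q)}^2\big).
\]
The set $\cF_\ell\times\cF_\ell$ has Gaussian width $2\mathfrak g_Q(\cF_\ell)$ in $L^2(Q)\oplus L^2(Q)$. Apply \eqref{eq:tal} and Lemma~\ref{lem:width}.
\end{proof}

Under (A1)--(A2), the lemma applies to $S_{f,g}$ and to $m(f)$, with any probability measure $Q_o\ge\frac14(|\nu_o|K+\mu_oK+\mu_o+K'_o)$. Consequently,
\[
\omega(\ell):=\sup_{f,g\in\cF_\ell}\|(P_n-P)(S_{f,g}-S_{f_0,f_0})\|+\sup_{f\in\cF_\ell}\|(P_n-P)(m(f)-m(f_0))\|
\]
satisfies
\begin{equation}\label{eq:omega}
\E\,\omega(\ell)\le C\ell/\sqrt n\qquad(\ell\le1),
\end{equation}
where $C$ depends only on $B,L,\phi$.

\subsection{Proof of Theorem~\ref{thm:main}}
\emph{Overview.} We transfer the descent from the training loss to the population loss. This costs a linear noise term and a term governed by $\omega$. Both can be absorbed as long as the path is short.

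Let $Z:=(P_n-P)S_{f_0,f_0}$.

\begin{lemma}\label{lem:basic}
Consider a path from $f_0$ whose steps satisfy \eqref{eq:descent}, and let $\ell_t\le\ell\le1$. With $\vartheta_t:=\sum_{s<t}\theta_s$,
\begin{align}
\frac{\underline c}2\|f_t-f^*\|_2^2+\alpha\sum_{s<t}\|\theta_s\|\|u_s\|&\le\frac{\overline c}2r^2+\ip{\vartheta_t}{Z}+\ell_t\,\omega(\ell),\label{eq:basic}\\
\|\hat\psi(f_t)-\dml\|&\le\|u_t\|+\omega(\ell)+L\big(\|f_t-f^*\|_2^2+3r^2\big).\label{eq:agree}
\end{align}
\end{lemma}
\begin{proof}
For $z\in[0,1]$, the point $f_{s,z}:=f_s+z(f_{s+1}-f_s)$ lies in $\cF_\ell$, and
\[
V(f_{s+1})-V(f_s)=-\int_0^1\ip{\theta_s}{P_nS_{f_s,f_{s,z}}}\,dz .
\]
The same identity holds with $\bar V$ and $P$. Subtracting the two and using \eqref{eq:descent},
\[
\bar V(f_{s+1})-\bar V(f_s)\le-\alpha\|\theta_s\|\|u_s\|+\ip{\theta_s}{Z}+\|\theta_s\|\,\omega(\ell).
\]
Sum over $s<t$. The difference
\[
\bar V(f)-\bar V(f^*)=\int\big[\Phi(f)-\Phi(f^*)-\phi(f^*)(f-f^*)\big]d\bar\mu
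\]
lies between $\frac{\underline c}2\|f-f^*\|_2^2$ and $\frac{\overline c}2\|f-f^*\|_2^2$, which gives \eqref{eq:basic}. Inequality \eqref{eq:agree} follows from (A3) and the identity
\begin{equation}\label{eq:id}
\hat\psi(f)+u(f)-\dml=(P_n-P)(D_f-D_{f_0})+R(f)-R(f_0).
\end{equation}
\end{proof}

\textbf{The Linear Noise Term.} Expand in an orthonormal eigenbasis $(e_j)$ of $\int b(f_0)\otimes b(f_0)\,d\bar\mu$. By the Cauchy--Schwarz inequality and (A1),
\[
n\E Z_j^2\le C\|\ip{e_j}{b(f_0)}\|_2^2=Cs_j .
\]
With weights $w_j:=\max\{1,s_j/\delta^2\}$, we thus have
\[
\E\sum_j\frac{Z_j^2}{w_j}\le\frac{C\chi(\delta)^2}n,\qquad\sum_jw_j\ip{\vartheta}{e_j}^2\le\|\vartheta\|^2+\frac{\|\ip{\vartheta}{b(f_0)}\|_2^2}{\delta^2}.
\]
Let $\bar\ell:=A\rho^2/\lambda$, where the constant $A$ is chosen below. The hypotheses give $\rho\le2c\kappa n^{-1/4}$, so $\bar\ell\le4Ac^2\kappa$. We will choose $c$ after $A$, small enough that $\bar\ell\le1$. By Markov's inequality and \eqref{eq:omega}, with probability at least $1-\varepsilon$,
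\begin{equation}\label{eq:event}
\omega(\bar\ell)\le\frac{C_1\bar\ell}{\sqrt n},\qquad
\ip{\vartheta}{Z}\le\frac{C_1\chi(\delta)}{\sqrt n}\Big(\|\vartheta\|+\frac{\|\ip{\vartheta}{b(f_0)}\|_2}\delta\Big)\quad\text{for all }\vartheta\in\cH .
\end{equation}
We work on this event. The constants $C_1,\dots,C_4$ do not depend on $A$ or $c$.

\textbf{Closing the Loop.} If the length of the run ever reaches $\bar\ell$, cut the path at exactly that length by shortening its last step. Since $V$ is convex, the shortened step still satisfies \eqref{eq:descent}. Along the resulting path, put $d_t:=\max_{s\le t}\|f_s-f^*\|_2$. We have
\[
\ip{\vartheta_t}{b(f_0)}=f_t-f_0-\sum_{s<t}\ip{\theta_s}{b(f_s)-b(f_0)},
\]
so (A2) gives $\|\ip{\vartheta_t}{b(f_0)}\|_2\le2(1+L^{3/2})d_t$. Every step starts from a point with $\|u_s\|>\lambda$. Substituting \eqref{eq:event} into \eqref{eq:basic} therefore yields
\[
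\frac{\underline c}2\|f_t-f^*\|_2^2+\frac{\alpha\kappa-C_1\chi(\delta)-C_1\bar\ell}{\sqrt n}\,\ell_t\le\frac{\overline c}2r^2+C_2\rho\,d_t .
\]
If $C_1(c+4Ac^2)\le\alpha/2$, the coefficient of $\ell_t$ is at least $\alpha\lambda/2$. Maximizing over the rounds up to $t$ then gives $d_t\le C_3\rho$, and in turn $\ell_t\le C_4\rho^2/\lambda$.

Take $A:=2C_4$. Then $\ell_t\le\bar\ell/2$ throughout, so no cut was made and the bounds hold for the actual run. Each round adds at least $\eta\lambda$ to the length, which bounds $T$. For small $c$ this proves parts 1 and 2. Finally, \eqref{eq:agree} gives
\[
\|\hat\psi(f_T)-\dml\|\le\lambda+C\rho^2/\kappa\le(1+4Cc^2)\lambda\le2\lambda .\qquad\qed
\]

\subsection{Proof of Corollary~\ref{cor:eff}}
\textbf{The General Rate.} Put $\zeta:=\|Z\|+\omega(1)=O_P(n^{-1/2})$. By Lemma~\ref{lem:basic}, whenever $\ell_t\le\ell\le1$,
\begin{equation}\label{eq:cert}
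\|\hat\psi(f_t)-\dml\|\le\|u_t\|+\omega(\ell)+C(r^2+\ell\zeta).
\end{equation}
Either some round with $\ell_t\le1$ has $\|u_t\|\le1/n$, or the length exceeds one. In the second case, cut the path at length one. Then \eqref{eq:basic} gives a round with $\ell_t\le1$ and $\alpha\|u_t\|\le\overline cr^2/2+\zeta$. In both cases, the definition of $t^*$ gives $\|u_{t^*}\|=O_P(n^{-1/2}+r^2)$. Now use \eqref{eq:cert} with $\ell=1$, together with $\dml-\psi=(P_n-P)D_{f_0}+R(f_0)$.

\textbf{Efficiency.} If $r=o(n^{-1/4})$, Chebyshev's inequality and (A3) give
\[
\dml-P_nD^*=(P_n-P)(D_{f_0}-D^*)+R(f_0)=o_P(n^{-1/2}).
\]
Let $\Pi$ project onto the leading $J$ eigenvectors of $\int b^*\otimes b^*\,d\bar\mu$. Since $\sum_{j>J}s_j\le\int\|b(f_0)-\Pi b(f_0)\|^2d\bar\mu$,
\[
\chi(n^{-1/4})^2\le\frac J{\sqrt n}+2\sum_{j>J}s_j^*+2\|b(f_0)-b^*\|^2_{L^2(\bar\mu;\cH)} .
\]
Take $J=\lceil n^{1/4}\rceil$. Then $a_n:=n^{1/4}r+\chi(n^{-1/4})\to0$. Under the hypotheses of part 2, $a_n=o(1/\log n)$, and Theorem~\ref{thm:main} with $\kappa=1/\log n$ proves that part.

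For part 1, apply the theorem with $\kappa=\max\{\sqrt{a_n},n^{-1/2}\}$ to an initial segment of the run. With probability tending to one, some round has $\sqrt n\|u_t\|+\ell_t\le2\kappa$, and hence so does $t^*$. By \eqref{eq:omega}, the right side of \eqref{eq:cert} with $\ell=2\kappa$ is then $o_P(n^{-1/2})$. \qed

\subsection{Proof of Theorem~\ref{thm:fail}}
\emph{Overview.} The model has one block for each dyadic range of sample sizes. On the relevant block, the iteration reduces to a recursion in two variables.

\textbf{Construction.} Let $\cX:=\{(j,i):j\ge1,\ 0\le i\le8^j\}$ and $\pi_j:=1/(2j(j+1))$. The covariate $X$ has mass $\pi_j$ at $(j,0)$, and mass $\pi_j8^{-j}$ at each \emph{cell} $(j,i)$, $i\ge1$. The outcome $Y$ is uniform on $\{\pm1\}$ and independent of $X$, so $f^*=0$. Let $\cH=\ell^2(\cX)$, with basis $(e_{j,i})$. Let $H$ be the Huber function, defined by $H(0)=0$ and $H'(z)=\max\{-1,\min\{z,1\}\}$. With $\sigma_j:=2^{-j/4}$, define
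\begin{align*}
m(f)(j,0)&=\sigma_jf(j,0)\,e_{j,0},& m(f)(j,i)&=H(f(j,i))\,e_{j,0}+2^{-j}f(j,i)\,e_{j,i},\\
b(f)(j,0)&=\sigma_je_{j,0},& b(f)(j,i)&=H'(f(j,i))\,e_{j,0}+2^{-j}e_{j,i}.
\end{align*}
Since $b(f)(x)$ is the derivative of $m(f)(x)$ in $f(x)$, the nonparametric efficient influence function is given by $D^*=D_{f^*}$, and $\psi=0$.

For $2^j\le n<2^{j+1}$, let $f_0$ equal $-A_j$ at $(j,0)$ and zero elsewhere, where $A_j:=48j\sigma_j\to0$. Then $r^2=\pi_jA_j^2\le1152\cdot2^{-j/2}$, so $r\le41n^{-1/4}$.

We have $\|b\|^2\le2$ and $|H(z)-zH'(z)|\le z^2/2$. Hence (A1)--(A3) hold for large $n$, with $B=L=\sqrt2$ and point-mass kernels. In particular $\eta_t\le\eta_0\le1/2$. Direct substitution gives $b(f_0)=b(f^*)$ and $D_{f_0}=D^*$. The first $l$ blocks contribute $O(8^l)$ eigenvalues, and the remaining eigenvalues sum to $O(2^{-l/2})$. So the eigenvalues beyond the $J$ largest sum to $O(J^{-1/6})$. This proves part 1.

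\textbf{Reduction to Two Variables.} Fix the block $j$ that corresponds to $n$, and drop the subscript. Let $q_1$ be the fraction of observations at $(j,0)$, and $\bar Y$ their mean outcome. Let $q_2$ be the fraction in the cells of the block. With probability tending to one,
\[
q_1,q_2\in[\pi/2,2\pi],\qquad|\bar Y|\le A/2,
\]
and no cell of the block holds two observations. The last claim holds because the expected number of such pairs is at most $n^28^{-j}\to0$. We work on this event.

Updates on this block use only its own coordinates of the score. By induction, $f_t(X_l)=z_tY_l$ for every observation $l$ in one of its cells, with a common factor $z_t$. Put $a_t:=\bar Y-f_t(j,0)$, $v_t:=\ip{u_t}{e_{j,0}}$, and $\beta:=4^{-j}/(2n)$. Then $z_0=0$, $a_0\in[A/2,3A/2]$, and
\begin{align*}
v_t&=\sigma q_1a_t+q_2H'(z_t)(1-z_t),\\
a_{t+1}&=a_t-\eta_t\sigma v_t,\\
z_{t+1}&=z_t+\eta_tv_tH'(z_t)+2\eta_t\beta(1-z_t).
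\end{align*}
Since $\|b\|^2\le2$ and $\eta_t\le1/2$, each round lowers each block's share of the loss by at least $\eta_t/2$ times the squared norm of that block's score. The squared loss is bounded below, so the run terminates. Also,
\[
U_t:=q_1a_t^2+q_2(1-z_t)^2
\]
is non-increasing, because it is twice the block's loss up to an additive constant.

\textbf{Amplification Precedes Stopping.} We claim that if $z_0,\dots,z_t<1/2$, then $z_t\ge0$, $a_t\in[A/4,3A/2]$, and $\lambda<v_t\le1$. Suppose that this holds for all earlier rounds. Then $a_t\le a_0$, and for $s<t$,
\[
z_{s+1}+\beta\ge(1+\eta_sv_s)(z_s+\beta)\ge e^{\eta_sv_s/2}(z_s+\beta).
\]
Thus $z_t\ge0$. Since $\sum_{s<t}\eta_sv_s=(a_0-a_t)/\sigma$,
\[
1\ge z_t+\beta\ge\beta\exp\Big(\frac{a_0-a_t}{2\sigma}\Big).
\]
For $j\ge2$ we have $\log(1/\beta)\le3j$, so $a_t\ge A/2-6j\sigma\ge A/4$. It follows that
\[
v_t\ge\frac{\sigma\pi A}8\ge\frac{3\cdot2^{-j/2}}{2j}>\frac{2^{-j/2}}{j\log2}\ge\lambda .
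\]
Also $v_t\le\frac32\sigma A+\frac14\le1$ for large $j$. This proves the claim.

The run therefore cannot stop before the first round $t_1$ with $z_{t_1}\ge1/2$. One step of the recursion gives $z_{t_1}\le1$ and $|a_{t_1}|\le3A/2$. Hence, for large $j$,
\[
U_T\le U_{t_1}\le q_2\big(\tfrac14+9A^2\big)\le\tfrac49q_2 .
\]
So $z_T\ge1/3$ and $|a_T|\le4/3$, which gives $|f_T(j,0)|\le2$. Finally,
\[
\ip{\hat\psi(f_T)-\psi}{e_{j,0}}=\sigma q_1f_T(j,0)+q_2H(z_T)\ge\frac\pi{36}-4\sigma\pi\ge\frac\pi{40},
\]
and $\pi=\pi_j\asymp1/\log^2n$.

For the last statement, keep only block $j$, and set $\pi=1/2$, $\sigma=2^{-j/4}/j$ and $A=48j\sigma$. The bounds on $r$ and on $\sigma\pi A$ remain valid, and so does the rest of the proof. \qed

\section{Proof of Theorem~\ref{thm:surv}}
\emph{Overview.} We whiten the clever covariate, linearize the score, and bound the length. We then estimate the error, first on the grid and then between grid points. Constants depend only on $B$, and all fits below satisfy $\|f-f_0\|_\infty\le1$. We write $\|\cdot\|_{L^2}$ for the norm of $L^2[0,1]$ and $|\cdot|$ for the Euclidean norm. The measure $\bar\mu$ has density $E_{f^*}(0,s,w)/k^*(s,w)$ with respect to $ds\,dP_W$, and this density is bounded above and below.

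\textbf{Whitening.} Let $q_f(s,v,w):=\mathbf 1\{s\le v\}e^{f(v,w)}E_f(s,v,w)$. This function is bounded, $E_f(s,\tau,w)=1-\int_s^\tau q_f(s,v,w)\,dv$, and
\begin{equation}\label{eq:q}
|q_f-q_g|(s,v,w)\le C\big(|f-g|(v,w)+\|(f-g)(\cdot,w)\|_{L^2}\big).
\end{equation}
To $\theta\in\R^p$ associate the step function $\Theta(s):=\sum_{j:\tau_j\ge s}\theta_j$. Then
\begin{equation}\label{eq:h}
h_{\theta,f}(s,w):=\theta^\top b(f)(s,w)=-k(s,w)\Big[\Theta(s)-\int_s^1q_f(s,v,w)\Theta(v)\,dv\Big].
\end{equation}
The integral is a Volterra operator with a bounded kernel, so its $i$-th power has norm at most $C^i/i!$. By the Neumann series, $\|h_{\theta,f}(\cdot,w)\|_{L^2}\asymp\|\Theta\|_{L^2}$ for every $w$. The information matrix $I:=\int b(f_0)b(f_0)^\top e^{f_0}d\bar\mu$ thus satisfies
\[
\theta^\top I\theta\asymp\|\Theta\|_{L^2}^2\in\big[\,|\theta|^2/(4p),\ p|\theta|^2\,\big].
\]

From now on, replace $\theta,b,u,G$ by $I^{1/2}\theta$, $I^{-1/2}b$, $I^{-1/2}u$, $I^{1/2}GI^{1/2}$, and measure length in these coordinates. The iterates and the functions $\Theta$ are unchanged, and now $|\theta|\asymp\|\Theta\|_{L^2}$. Under (S1), $\eta_t\|G\|\le1/2$ and $\Lambda:=2+\log\operatorname{cond}(G)=O(\log n)$. Since $\|\Theta\|_\infty\le\sqrt p\,\|\Theta\|_{L^2}$, \eqref{eq:q} and \eqref{eq:h} give
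\begin{equation}\label{eq:b}
|b(f)(s,w)|\le C\sqrt p,\qquad|b(f)(s,w)-b(g)(s,w)|\le C\|(f-g)(\cdot,w)\|_{L^2}.
\end{equation}
Moreover $|\E u_0|\le Cr$ and $\E|u_0-\E u_0|^2\le Cp/n$, so $|u_0|=O_P(\rho)$.

Fix $\bar\ell:=M_n\rho\log n$, where $M_n\to\infty$ so slowly that $\sqrt p\,\bar\ell\log n\to0$. By \eqref{eq:b}, every $f\in\cF_{\bar\ell}$ has $\|f-f_0\|_\infty\le C\sqrt p\,\bar\ell\le1$ for large $n$.

\textbf{Linearizing the Score.} Put $\xi_f:=\nu_n-e^f\mu_n$, so that $\theta'^\top u(f)=\int h_{\theta',f}\,d\xi_f$. The derivative of this expression in $f$, in the direction $h=h_{\theta,g}$, is $N-J$, where
\begin{align*}
J&=\int h_{\theta',f}\,h\,e^f\,d\mu_n,\\
N&=\int k(s,w)\int_s^1\Theta'(v)\,q_f(s,v,w)\Big[h(v,w)-\int_s^v(e^fh)(y,w)\,dy\Big]dv\;\xi_f(ds,dw).
\end{align*}
Here $\Theta'$ is the step function associated with $\theta'$. Both $J$ and $N$ are bilinear in $(\theta',\theta)$. By the Cauchy--Schwarz inequality in time, each observation's term in $J$, and the function integrated against $\xi_f$ in $N$, is at most $C|\theta||\theta'|$ in absolute value. By the same inequality, replacing any occurrence of $f,g\in\cF_{\bar\ell}$ by $f_0$ changes the forms by at most $C\sqrt p\,\bar\ell\,|\theta||\theta'|$.

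At $f=g=f_0$, each form is an average of $n$ i.i.d.\ matrices of operator norm at most $C$, and hence of Frobenius norm at most $C\sqrt p$. It is therefore within $O_P(\sqrt{p/n})$ of its mean. The mean of $J$ is the identity. The mean of $N$ has norm at most $Cr$, because $\E\xi_{f_0}=(e^{f^*}-e^{f_0})\bar\mu$. Integrating along a step shows that, whenever $\ell_{t+1}\le\bar\ell$,
\begin{equation}\label{eq:lin}
u_{t+1}=u_t-(\mathrm{Id}+\Xi_t)\theta_t,\qquad\|\Xi_t\|\le\epsilon_n,
\end{equation}
where $\epsilon_n=C\sqrt p\,\bar\ell+O_P(\rho)=o_P(1/\log n)$ does not depend on the path. The next two steps hold on an event of probability tending to one, on which $\epsilon_n\log n$ and $|u_0|\log n/\bar\ell$ are sufficiently small.

\textbf{Length under (S1).} We show by induction that $\ell_t\le2\Lambda|u_0|\le\bar\ell/2$. Suppose that this holds at $t$. Since $\|\mathrm{Id}-\eta_sG\|\le1$, \eqref{eq:lin} gives
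\[
U:=\max_{s\le t}|u_s|\le|u_0|+\epsilon_n\ell_t\le2|u_0| .
\]
In particular $|\theta_t|\le|u_0|$, so $\ell_{t+1}\le\bar\ell$ and \eqref{eq:lin} holds for all $s\le t$. Put $a_s:=u_s^\top Gu_s$, and let $g$ be the smallest eigenvalue of $G$. Expanding $a_{s+1}$, with $\epsilon_n\le1/8$,
\[
a_s-a_{s+1}\ge\big[2(1-\epsilon_n)-\tfrac12(1+\epsilon_n)^2\big]\eta_s|Gu_s|^2\ge\eta_s|Gu_s|^2=|\theta_s|\,|Gu_s| .
\]
Now $|Gu_s|\ge\max\{a_s/U,\sqrt{ga_s}\}$, which is increasing in $a_s$, and $a_0\le\|G\|U^2$. Hence
\[
\ell_{t+1}\le\int_0^{gU^2}\frac{da}{\sqrt{ga}}+\int_{gU^2}^{\|G\|U^2}\frac{U\,da}a=\Lambda U\le2\Lambda|u_0| .
\]
This completes the induction. Also $a_{s+1}\le(1-\eta_sg)a_s$, so $u_t\to0$.

\textbf{Length under (S2).} Suppose that $\ell_t\le\bar\ell/2$ and $|u_t|\le|u_0|$. On the ball $|\theta|\le\bar\ell/2$, the Hessian of the convex function $\theta\mapsto V(f_t+h_{\theta,f_t})$ is within $\epsilon_n$ of the identity, by the argument used for $J$. Its gradient at zero is $-u_t$, and $|u_t|<\bar\ell/8$. It therefore has a unique minimizer $\theta_t$, which lies inside the ball and satisfies
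\[
u_t=(\mathrm{Id}+\Xi_t')\theta_t,\qquad\|\Xi_t'\|\le\epsilon_n .
\]
So $|\theta_t|\le2|u_t|$, and \eqref{eq:lin} gives $|u_{t+1}|\le4\epsilon_n|u_t|\le|u_t|/2$. By induction, $\ell_t\le4|u_0|$ for all $t$, and $u_t\to0$.

Under either rule, $\sup_t\ell_t=O_P(\rho\log n)$. Since $\|f_{t+1}-f_t\|_\infty\le C\sqrt p\,|\theta_t|$ and $\|f_t-f_0\|_2\le C\ell_t$, part 1 follows.

\textbf{The Error on the Grid.} For every $\tau\in[0,1]$,
\begin{equation}\label{eq:D}
D_{f,\tau}(O)=1-\int_{s\le\tau}k\,d\nu_O+\int_0^\tau F_f(v)\,dv,
\end{equation}
where
\[
F_f(v):=-q_f(0,v,W)+A\mathbf 1\{v\le Y\}(ke^f)(v,W)+\int k(s,w)\,q_f(s,v,w)\,(d\nu_O-e^fd\mu_O).
\]
The jump term in \eqref{eq:D} does not involve $f$. By \eqref{eq:q}, $\|F_f-F_g\|_{L^2}\le C\|(f-g)(\cdot,W)\|_{L^2}$. By \eqref{eq:b}, Lemma~\ref{lem:emp} applies to the $L^2[0,1]$-valued functions $F_f$, with $\beta=C\sqrt p$ and $K_{(s,w)}=dv\otimes\delta_w$. It gives
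\[
\sup_{f\in\cF_{\bar\ell}}\,\sup_\tau|(P_n-P)(D_{f,\tau}-D_{f_0,\tau})|=O_P\big(\bar\ell\sqrt{p/n}\big)=o_P(n^{-1/2}).
\]
Next, integrating the derivative in $s$ of $E_{f^*}(0,s,w)E_f(s,\tau,w)$ gives the standard formula
\[
R_\tau(f)=\E\int_0^\tau\Big(1-\frac k{k^*}\Big)(e^{f^*}-e^f)(s,W)\,E_{f^*}(0,s,W)\,E_f(s,\tau,W)\,ds .
\]
Hence $\sup_\tau|R_\tau(f_t)|\le Cr'\|f_t-f^*\|_2=o_P(n^{-1/2})$, uniformly in $t$.

It remains to compare $D_{f_0}$ with $D^*$, again through \eqref{eq:D}. The differences of the jump terms form a VC-subgraph class in $\tau$, with an envelope of $L^2(P)$-norm at most $Cr'$. The difference of the integrands has mean squared $L^2$-norm at most $C(r^2+r'^2)$. The maximal inequality for VC classes \citep[Theorem 2.14.1]{vdv1996} and Chebyshev's inequality give
\[
\sup_\tau|(P_n-P)(D_{f_0,\tau}-D^*_\tau)|=O_P\big((r+r')/\sqrt n\big).
\]
The hypotheses imply $r,r'\to0$. Substituting these bounds into \eqref{eq:id}, in the original coordinates, proves part 2.

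\textbf{Between Grid Points.} By \eqref{eq:D}, $D^*_\tau$ is the sum of a bounded VC-subgraph family and a family that is uniformly Lipschitz in $\tau$. It is thus a Donsker class, and it is continuous in $\tau$ in $L^2(P)$. As $p\to\infty$, the function $P_nD^*-\psi$ has oscillation $o_P(n^{-1/2})$ on the grid cells. Here and below, such bounds are uniform over the cells.

The derivative of $\hat\psi(f_0)-\psi$ has $L^2$-norm $O_P(r+n^{-1/2})$. Its oscillation on a cell is therefore $O_P((r+n^{-1/2})/\sqrt p)=o_P(n^{-1/2})$. Together with part 2, this shows that $d:=\hat\psi(f_T)-\hat\psi(f_0)$ has increments $o_P(n^{-1/2})$ between consecutive grid points.

Let $\bar\Theta$ be the sum of the step functions of the rounds before $T$. By \eqref{eq:h}, uniformly in $(v,w)$,
\[
f_T-f_0=-k\bar\Theta+O(\ell_T),\qquad E_{f_T}(0,v,w)-E_{f_0}(0,v,w)=O(\ell_T).
\]
Consequently, for almost every $v$,
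\[
d'(v)=P_n\big[q_{f_0}(0,v,W)\big(1-e^{-k(v,W)\bar\Theta(v)}\big)\big]+O(\ell_T).
\]
The first term has constant sign on each cell, because $\bar\Theta$ is constant there. So the oscillation of $d$ on a cell is at most its absolute increment plus $C\ell_T/p$. By the hypothesis of part 3,
\[
\frac{\sqrt n\,\ell_T}p=O_P\Big(\Big(\sqrt{\frac{nr^2}p}+1\Big)\frac{\log n}{\sqrt p}\Big)=o_P(1).
\]
Thus $\hat\psi(f_T)-P_nD^*$ has oscillation $o_P(n^{-1/2})$ on the cells, and part 3 follows from part 2. \qed

\end{document}
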